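# A Short Proof of the Formula for the Lipschitz Modulus of the Argmin Mapping in Linear Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear programs in $\mathbb{R}^n$ whose inequality constraints depend continuously on an index in a compact metric space, under perturbations of the objective function and of the right hand side (the latter measured in the supremum norm). Assuming that the argmin mapping is single-valued and Lipschitz continuous around the nominal parameter, we prove that its Lipschitz modulus is the largest norm of the inverse of a nominal Karush–Kuhn–Tucker basis matrix. Cánovas, Gómez-Senent and Parra obtained this formula for finitely many constraints and, in the semi-infinite case, under an extra condition (H) which may fail for $n\geqslant 4$. Our proof needs neither restriction. The lower estimate comes from truncating a function, and the upper one from differentiating the optimal solution along a segment of parameters.

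**Keywords** Strong Lipschitz stability · Lipschitz modulus · Optimal set mapping · Linear semi-infinite programming

**Mathematics Subject Classifications** 90C34 · 49J53 · 90C31 · 90C05

## 1 Introduction

Let $T$ be a compact metric space and fix $a\in C(T,\mathbb{R}^n)$. With each parameter $(c,b)\in\mathbb{R}^n\times C(T,\mathbb{R})$ we associate the problem

$$
\pi(c,b):\qquad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\geqslant b_t,\quad t\in T,
$$

where the prime denotes transposition, and we write $\mathcal{F}^*(c,b)$ for its optimal set. The space $\mathbb{R}^n$ carries an arbitrary norm, and $\|(c,b)\|:=\max\{\|c\|,\|b\|_\infty\}$.

The *argmin mapping* $\mathcal{F}^*$ is *strongly Lipschitz stable* (s.L.s.) at $(\overline c,\overline b)$ if, on some neighborhood of this parameter, $\mathcal{F}^*(c,b)=\{x(c,b)\}$ for a Lipschitz continuous function $x(\cdot,\cdot)$. Its *Lipschitz modulus* $\operatorname{lip}\mathcal{F}^*(\overline c,\overline b)$ is then the infimum of those $\kappa\geqslant0$ such that $x(\cdot,\cdot)$ is $\kappa$-Lipschitz on some neighborhood of $(\overline c,\overline b)$. Equivalently, it is the upper limit of the difference quotients of $x(\cdot,\cdot)$ as both parameters tend to $(\overline c,\overline b)$.

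Put $\overline x:=x(\overline c,\overline b)$, let $T_b(x):=\{t\in T\mid a_t'x=b_t\}$ be the set of active indices, and define

$$
\mathcal{T}_{\overline b}(\overline x):=\big\{D\subset T_{\overline b}(\overline x)\ \big|\ |D|=n,\ \ \overline c\in\operatorname{cone}\{a_t,\ t\in D\}\big\}.
$$

Denoting by $A_D$ the matrix with rows $a_t'$, $t\in D$, our goal is to prove that strong Lipschitz stability at $(\overline c,\overline b)$ implies

$$
\operatorname{lip}\mathcal{F}^*(\overline c,\overline b)=\max_{D\in\mathcal{T}_{\overline b}(\overline x)}\big\|A_D^{-1}\big\|. \tag{1}
$$

Formula (1), written with a supremum, is due to Cánovas, Gómez-Senent and Parra [2]. They proved the inequality '$\geqslant$' in general [2, Thm. 1], and equality for finite $T$ [2, Cor. 2] by means of a result of Li [9]. Their main theorem [2, Thm. 2] gives equality for arbitrary $T$ under the following condition.

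**(H)** Whenever $T_1,T_2,T_3\subset T_{\overline b}(\overline x)$ and $\overline c$ lies in both cones generated by the vectors $a_t$ indexed by $T_1\cup T_2$ and by $T_1\cup T_3$, but not in the one indexed by $T_1$, both memberships persist when $T_1$ is replaced by a suitable subset with at most $n-1$ elements.

Under strong Lipschitz stability, (H) holds for $n\leqslant3$ but can fail for $n=4$ [2, Prop. 7 and Example 3]. Whether it can be removed was asked in [2], and the question is recorded as open in [6, Sect. 2]. We know of no later solution. For related work, see [5], where strong Lipschitz stability is characterized and shown to be equivalent to the Aubin property, and [3, 4], which give variational expressions and bounds for the modulus of convex semi-infinite problems.

The proof of [2, Thm. 2] compares the solutions of two problems directly. These may have different optimal bases, and (H) drives an iterative exchange of indices which ends with a common one. We never compare two bases. Instead, we join the two parameters by a segment, along which the solution is Lipschitz and hence differentiable almost everywhere. The slack of an active constraint is at its minimum, so its derivative vanishes. Thus, at a point of differentiability, any single optimal basis determines the derivative of the solution.

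The ingredients of this argument have antecedents. Following a segment of parameters through changes of active set is a known way of obtaining Lipschitz estimates; see Hager [8] and, for finite linear programs, [1]. Lipschitz bounds for nonlinear programs are derived from derivatives of the solution in [12]. Identifying a derivative almost everywhere by a first-order condition, and then integrating, is the mechanism of the envelope theorems of Milgrom and Segal [10]. From [2] we borrow two ideas, both proved here in full: the use of two right hand sides sharing a basis for the lower estimate, and the compactness argument of Lemma 1. What we add is the application of the differentiation argument to (1), and an explicit truncation replacing the construction by Urysohn's Lemma in [2, Thm. 1].

The paper is organized as follows. Section 2 recalls the textbook facts that we use. Section 3 gives the lower estimate. Section 4 gives the upper estimate and proves (1) as Theorem 1. Section 5 deduces the sharp Lipschitz constant for finite $T$, and Section 6 contains the conclusions.

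## 2 Preliminaries

We write $\operatorname{cone}X$ for the convex cone generated by $X$, with $\operatorname{cone}\emptyset=\{0_n\}$, and $b_D:=(b_t)_{t\in D}$. If $|D|=n$ and $A_D$ is non-singular, then

$$
\|A_D^{-1}\|:=\max\{\|A_D^{-1}y\|\mid\|y\|_\infty\leqslant1\},
$$

which does not depend on the order of the rows. We appeal to the following two standard results.

*Karush–Kuhn–Tucker (KKT) conditions* [7, Chap. 7]. A feasible point $x$ of $\pi(c,b)$ is optimal if $c\in\operatorname{cone}\{a_t,\ t\in T_b(x)\}$. The converse holds under the Slater condition, i.e., when some point satisfies all the constraints strictly.

*Lebesgue's Theorem* [11, Thm. 7.20]. A Lipschitz function $z:[0,1]\to\mathbb{R}^n$ has a derivative $\dot z(s)$ at almost every $s$, and $z(1)-z(0)=\int_0^1\dot z(s)\,ds$.

From now on $\mathcal{F}^*$ is assumed to be s.L.s. at $(\overline c,\overline b)$. Choose $\rho>0$ such that $\mathcal{F}^*$ is single-valued and Lipschitz on the closed ball with center $(\overline c,\overline b)$ and radius $2\rho$, and let $V$ be the concentric open ball of radius $\rho$. The point $\widehat x:=x(\overline c,\overline b+2\rho)$ satisfies

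$$
a_t'\widehat x-b_t\geqslant\rho\qquad\text{for all } t\in T \text{ and all } (c,b)\in V, \tag{2}
$$

so the Slater condition holds throughout $V$.

A *KKT set* at $(c,b)\in V$ is a set $D\subset T_b(x(c,b))$ such that $|D|\leqslant n$ and $c\in\operatorname{cone}\{a_t,\ t\in D\}$. By the KKT conditions and Carathéodory's Theorem, every parameter in $V$ has at least one KKT set.

## 3 The Lower Estimate

The following proposition bounds the modulus from below and shows, at the same time, that every KKT set is a basis.

**Proposition 1** *Let $D$ be a KKT set at $(c,b)\in V$. Then $|D|=n$, $A_D$ is non-singular, and*

$$
\|A_D^{-1}\|\leqslant\operatorname{lip}\mathcal{F}^*(c,b).
$$

*Proof* Write $x:=x(c,b)$, take any $h\in\mathbb{R}^n$, and let $\delta:=\max_{t\in D}|a_t'h|$, with $\delta:=0$ if $D=\emptyset$. Truncating $t\mapsto a_t'h$ at level $\delta$, we define $p,q\in C(T,\mathbb{R})$ by

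$$
p_t:=\max\{-\delta,\ \min\{a_t'h,\ \delta\}\},\qquad q_t:=|a_t'h-p_t|.
$$

For $\varepsilon>0$ put $b^0:=b-\varepsilon q$ and $b^1:=b^0+\varepsilon p$. Then, for all $t\in T$,

$$
\begin{aligned}
a_t'x-b^0_t&=(a_t'x-b_t)+\varepsilon q_t\geqslant0,\\
a_t'(x+\varepsilon h)-b^1_t&=(a_t'x-b_t)+\varepsilon\,(q_t+a_t'h-p_t)\geqslant0.
\end{aligned}
$$

Both expressions vanish for $t\in D$, where $a_t'x=b_t$, $p_t=a_t'h$ and $q_t=0$. By the KKT conditions, $x$ solves $\pi(c,b^0)$ and $x+\varepsilon h$ solves $\pi(c,b^1)$.

Since $b^0,b^1\to b$ as $\varepsilon\downarrow0$, for every $\kappa>\operatorname{lip}\mathcal{F}^*(c,b)$ and all small $\varepsilon$ we have

$$
\varepsilon\|h\|\leqslant\kappa\|b^1-b^0\|_\infty\leqslant\kappa\varepsilon\delta.
$$

Therefore

$$
\|h\|\leqslant\operatorname{lip}\mathcal{F}^*(c,b)\,\max_{t\in D}|a_t'h|\qquad\text{for all }h\in\mathbb{R}^n.
$$

In particular, only $h=0_n$ is orthogonal to all $a_t$, $t\in D$. As $|D|\leqslant n$, these vectors form a basis, and the last inequality is the claimed bound. □

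Consequently, the KKT sets at $(\overline c,\overline b)$ are precisely the members of $\mathcal{T}_{\overline b}(\overline x)$.

## 4 The Upper Estimate and the Exact Modulus

The next result is the key step.

**Proposition 2** *Let $W\subset V$ be convex, and suppose that $\|A_D^{-1}\|\leqslant\kappa$ for every KKT set $D$ at every parameter of $W$. Then*

$$
\|x(c^1,b^1)-x(c^0,b^0)\|\leqslant\kappa\,\|b^1-b^0\|_\infty\qquad\text{for all }(c^0,b^0),(c^1,b^1)\in W.
$$

*Proof* For $s\in[0,1]$ put $(c^s,b^s):=(1-s)(c^0,b^0)+s(c^1,b^1)$ and $z(s):=x(c^s,b^s)$. The function $z$ is Lipschitz. Let $\tau\in(0,1)$ be a point at which it is differentiable, and let $D$ be a KKT set at $(c^\tau,b^\tau)$. For each $t\in D$, the slack

$$
s\mapsto a_t'z(s)-b^s_t
$$

is nonnegative on $[0,1]$ and vanishes at $\tau$. Hence its derivative at $\tau$ is zero, that is,

$$
A_D\,\dot z(\tau)=(b^1-b^0)_D .
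$$

Thus $\|\dot z(\tau)\|\leqslant\kappa\|b^1-b^0\|_\infty$ for almost every $\tau$, and the result follows by integration. □

It remains to pass from KKT sets at nearby parameters to nominal ones.

**Lemma 1** *Let $(c^r,b^r)\in V$ converge to $(\overline c,\overline b)$, and let $D_r=\{t^r_1,\dots,t^r_n\}$ be a KKT set at $(c^r,b^r)$. Then, along a subsequence, $t_i^r\to t_i$ for each $i$, where $D:=\{t_1,\dots,t_n\}\in\mathcal{T}_{\overline b}(\overline x)$, and $\|A_{D_r}^{-1}\|\to\|A_D^{-1}\|$.*

*Proof* Write $x^r:=x(c^r,b^r)$, which converges to $\overline x$, and $c^r=\sum_{i}\lambda^r_ia_{t^r_i}$ with $\lambda_i^r\geqslant0$. Since the indices $t_i^r$ are active at $x^r$, inequality (2) gives

$$
\rho\sum_{i}\lambda_i^r\leqslant\sum_i\lambda_i^r\big(a_{t_i^r}'\widehat x-b^r_{t_i^r}\big)=(c^r)'(\widehat x-x^r).
$$

So the multipliers are bounded and, $T$ being compact, we may assume that $\lambda^r_i\to\lambda_i\geqslant 0$ and $t^r_i\to t_i$. As $b^r\to\overline b$ uniformly, we obtain in the limit $a_{t_i}'\overline x=\overline b_{t_i}$ and $\overline c=\sum_i\lambda_ia_{t_i}$. Hence $D$ is a KKT set at $(\overline c,\overline b)$. By Proposition 1, the $t_i$ are distinct and $A_D$ is non-singular, so $A_{D_r}\to A_D$ implies $A_{D_r}^{-1}\to A_D^{-1}$. □

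**Theorem 1** *Let $T$ be a compact metric space and $a\in C(T,\mathbb{R}^n)$. Suppose that $\mathcal{F}^*$ is s.L.s. at $(\overline c,\overline b)$, with $\mathcal{F}^*(\overline c,\overline b)=\{\overline x\}$. Then $\mathcal{T}_{\overline b}(\overline x)$ is nonempty, $A_D$ is non-singular for each of its members, and*

$$
\operatorname{lip}\mathcal{F}^*(\overline c,\overline b)=\max_{D\in\mathcal{T}_{\overline b}(\overline x)}\big\|A_D^{-1}\big\|.
$$

*Proof* Let $L:=\operatorname{lip}\mathcal{F}^*(\overline c,\overline b)$. By Proposition 1, every $D\in\mathcal{T}_{\overline b}(\overline x)$ has $A_D$ non-singular and $\|A_D^{-1}\|\leqslant L$.

For $r=1,2,\dots$, the number $L-1/r$ is not a Lipschitz constant for $x(\cdot,\cdot)$ on the open ball with center $(\overline c,\overline b)$ and radius $\rho/r$. By Proposition 2, some parameter in this ball has a KKT set $D_r$ with $\|A_{D_r}^{-1}\|>L-1/r$. Lemma 1 now yields $D\in\mathcal{T}_{\overline b}(\overline x)$ with $\|A_D^{-1}\|\geqslant L$. □

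*Remark 1* No preliminary reduction to a fixed objective function, as in [2, Lemma 2 and Prop. 4], was needed. That reduction is now a consequence. By Proposition 1, Proposition 2 applies with $W=V$ and $\kappa$ any Lipschitz constant for $x(\cdot,\cdot)$ on $V$. Taking $b^0=b^1$ shows that $x(c,b)=x(\overline c,b)$ on $V$. Hence (1) is also the modulus of $b\mapsto x(\overline c,b)$ at $\overline b$.

## 5 The Sharp Constant in the Finite Case

The same argument recovers the additional information given in [2, Cor. 2] for ordinary linear programs.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $T$ is finite. Then the number in (1) is the smallest Lipschitz constant for $x(\cdot,\cdot)$ on every sufficiently small neighborhood of $(\overline c,\overline b)$.*

*Proof* Convergent sequences in $T$ are eventually constant. So Lemma 1 provides a ball $W\subset V$ centered at $(\overline c,\overline b)$ such that all KKT sets at parameters of $W$ belong to $\mathcal{T}_{\overline b}(\overline x)$. By Proposition 2, the number in (1) is a Lipschitz constant on $W$. By Theorem 1, no smaller one works on any neighborhood of $(\overline c,\overline b)$. □

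The next example shows that the finiteness of $T$ cannot be dropped from this corollary.

*Example 1* In $\mathbb{R}$, with the absolute value as norm, take $T=[0,1]$, $a_t=2-t$, $\overline c=1$ and $\overline b_t=-t$. For $c>0$ we have $x(c,b)=\max_{t\in T}b_t/(2-t)$, so $\mathcal{F}^*$ is s.L.s. at all such parameters. The only active index at $\overline x=0$ is $t=0$, and (1) gives $\operatorname{lip}\mathcal{F}^*(\overline c,\overline b)=1/2$.

For $\tau\in(0,1]$ let $b_t:=-|t-\tau|$. Then $\|b-\overline b\|_\infty\leqslant\tau$, $x(\overline c,b)=0$, and the only active index is $\tau$. Hence $\operatorname{lip}\mathcal{F}^*(\overline c,b)=1/(2-\tau)>1/2$, and $1/2$ is not a Lipschitz constant on any neighborhood of $(\overline c,\overline b)$.

## 6 Conclusions

For a linear semi-infinite program with compact metric index set and continuous coefficients, whose argmin mapping is s.L.s. at the nominal parameter, we have shown the following.

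- Formula (1) holds in every dimension, and the maximum is attained (Theorem 1). This contains [2, Thms. 1 and 2] and shows that condition (H) can be removed, as asked in [2].
- The proof consists of a truncation (Proposition 1), a differentiation (Proposition 2) and a passage to the limit (Lemma 1). It uses no result of [2], nor the characterization of strong Lipschitz stability in [5].
- For finite $T$, the modulus is itself a local Lipschitz constant (Corollary 1). For infinite $T$ it need not be (Example 1).
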